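# Top-$K$ Ranking from Self-Consistent Judges: When Spectral Ranking is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

In top-$K$ ranking under the Bradley-Terry-Luce (BTL) model, each edge of a comparison graph is sampled $L$ times and all outcomes are independent. We ask what changes when the $L$ samples come from $L$ judges, each of whom forms one opinion of every item and answers all comparisons consistently with it. Each single outcome keeps its BTL law. On well-connected graphs, we find that Rank Centrality remains optimal. On the band graph, where each of $n$ items is compared with the $d$ items on either side, it does not. For a small score separation $\Delta$, the minimax number of judges there is of order $(\log n+n/d^4)/\Delta^2$. The best scheme based on win counts needs order $(\log n+n/d^2)/\Delta^2$, and independent comparisons need at least order $n/(d^3\Delta^2)$ samples per edge. Thus one consistent judge can be worth $d$ independent rounds of comparisons, and reducing the ballots to win counts can cost a factor $d^2$. The first factor is the largest possible on any graph of degree $O(d)$, as measured by Fisher information. The second is the largest possible up to a factor $\log n$.

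**Keywords:** Bradley-Terry-Luce model, Dependent comparisons, Effective resistance, Rank breaking, Top-$K$ ranking.

## 1. Introduction

Pairwise preferences are often collected from a panel. A list of pairs is fixed in advance, every panelist works through the list, and the answers are pooled into a win count for each pair. A ranking algorithm then selects the best $K$ items from the counts.

The standard theory supports this procedure. With independent BTL outcomes, the win counts are sufficient statistics. Jang et al. (2016) showed that on dense, well-balanced graphs a single eigenvector computation on the counts, *Rank Centrality*, attains the optimal sample complexity. No likelihood refinement is needed.

That paper describes the BTL model in terms of noisy perceived utilities, and it samples all edges in the same $L$ rounds. Independence requires that an item's perceived utility be redrawn for every comparison. If a round is one judge, it is just as natural to draw the utilities once per round. The judge's answers are then transitive, while every win count has the same marginal law as before. How many such judges are needed, and is spectral ranking still optimal?

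One might expect consistency only to hurt, since many of a judge's answers are implied by the others. We show that it can help by a polynomial factor, and that the win counts miss this gain.

**Main contributions.** For an arbitrary graph, we give a sufficient condition for Rank Centrality and a necessary condition for all schemes (Theorems 1 and 2). The two match on well-balanced expanders. In general they differ by up to the square of the maximum degree, apart from a logarithm. Our main result is that both are attained on the same graph (Theorems 3 and 4). For the band graph of width $d$ and small $\Delta$, the required value of $L\Delta^2$ has the following order.

| Data | Scheme | Required $L\Delta^2$ |
|---|---|---|
| Consistent judges | best scheme based on win counts | $\log n+n/d^2$ |
| Independent comparisons | any scheme | at least $n/d^3$ |
| Consistent judges | best scheme | $\log n+n/d^4$ |

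The last line rests on a variance inequality for distributions conditioned on a partial order. It bounds the information in a ballot from below by an electrical network formed by the judge's nearest ties.

**Related work.** For independent comparisons on Erdős–Rényi graphs, Chen and Suh (2015) found the top-$K$ sample complexity. Jang et al. (2016) attained it in a dense regime with the algorithm of Negahban et al. (2017). Chen et al. (2019) removed the density condition, and Chen et al. (2022) found that the spectral method can lose a constant factor. On general graphs, Hendrickx et al. (2019) identified the role of effective resistance, and Yang and Ma (2026) gave entrywise guarantees in terms of algebraic connectivity. Chen (2023) studied band graphs, where the independent model has squared entrywise error about $(1/d+n/d^3)/L$.

Dependent paired comparisons are reviewed by Cattelan (2012). Treating the pairs in a ranking as separate observations is called rank breaking (Azari Soufiani et al., 2013). The work closest to ours is that of Hajek et al. (2014), in which each judge fully ranks a subset of the items. They show that rank breaking is optimal up to a logarithm on expander designs. Khetan and Oh (2016) consider partial orders and analyze ballots that are ordered partitions. Our ballots consist of many overlapping rankings that share their utilities, and the gain comes from the overlaps. We know of no earlier minimax rate for such data.

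Our variance inequality belongs to the family begun by Brascamp and Lieb (1976). Its proof uses the $L^2$ method in the form given by Cordero-Erausquin et al. (2004). The idea of estimating the second-derivative term one coordinate at a time appears in Helffer's criterion (see Ledoux, 2001) and in Klartag (2009).

**Notation.** For a graph $\mathcal G=([n],\mathcal E)$, we write $i\sim j$ for adjacency and $d_{\max},d_{\min}$ for the extreme degrees. The Dirichlet form and the effective resistances are
$$D(\delta)=\sum_{\{i,j\}\in\mathcal E}(\delta_i-\delta_j)^2,\qquad R_{ij}=\sup_{D(\delta)>0}\frac{(\delta_i-\delta_j)^2}{D(\delta)},\qquad R_{\max}=\max_{i,j}R_{ij}.$$
We set $\operatorname{osc}\delta=\max_i\delta_i-\min_i\delta_i$. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on the dynamic range $b$ defined below.

## 2. Problem Formulation

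**Comparison model and assumptions.**

- *Preference scores.* There are $n\ge2$ items with scores $w_i\in[1/b,1]$, where $b>1$ is fixed. We put $\theta_i=\log w_i$.
- *Comparison graph.* The graph $\mathcal G$ is fixed and connected. For $1\le d<n$, the *band graph* $\mathcal B_{n,d}$ joins $i$ and $j$ when $0<|i-j|\le d$. It describes a judge who sees the items in sequence and compares each with the previous $d$.
- *Judges.* Judge $\ell\in[L]$ draws exponential variables $T_i^{(\ell)}$ with rates $w_i$, all independent. The perceived utility $-\log T_i^{(\ell)}$ is $\theta_i$ plus Gumbel noise. The judge's *ballot* $Y^{(\ell)}$ lists the outcomes
$$Y_{ij}^{(\ell)}=\mathbb I\big[T_i^{(\ell)}<T_j^{(\ell)}\big],\qquad i\sim j.$$
Each outcome has mean $w_i/(w_i+w_j)$. The normalized *win counts* are $y_{ij}=L^{-1}\sum_\ell Y_{ij}^{(\ell)}$.

When one judge is considered, we drop $\ell$ and call $T_i$ the *arrival time* of item $i$.

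**Performance metric and goal.** Fix $1\le K<n$. Let $\Omega_\Delta$ be the set of score vectors whose $K$th and $(K+1)$th largest entries differ by at least $\Delta$. We assume throughout that $0<\Delta\le(\log b)/(12b)$.

A scheme, possibly randomized, is *reliable* if it returns the top-$K$ set with probability at least $3/4$ for every $w\in\Omega_\Delta$. Let $L^*$ be the least $L$ for which a reliable scheme exists. Define $L^{\rm count}$ in the same way for schemes that see only the win counts, and $L^{\rm ind}$ for the model with independent outcomes. In each case the total sample size is $L|\mathcal E|$.

## 3. Main Results

Let $P_\theta$ be the law of one ballot. Its score vector and its Fisher information in the direction $\delta$ are
$$S_\theta(Y)=\nabla_\theta\log P_\theta(Y)=\big(\mathbb E[1-w_iT_i\mid Y]\big)_{i\in[n]},\qquad \mathcal I_\theta(\delta)=\mathbb E\langle\delta,S_\theta(Y)\rangle^2 .$$
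By Jensen's inequality, $\mathcal I_\theta(\delta)\le\|\delta\|_2^2$, and deleting edges cannot increase $\mathcal I_\theta$. For comparison, one round of independent outcomes has information of order $D(\delta)$.

We begin with arbitrary graphs.

**Theorem 1.** *If $\Delta\le n^{-1/2}$ and*
$$L\ge C\,\frac{d_{\max}R_{\max}\log n}{\Delta^2},$$
*then for every $w\in\Omega_\Delta$, Rank Centrality returns the top-$K$ set with probability at least $1-n^{-2}$.*

**Theorem 2.** *For every graph and all $\theta,\delta\in\mathbb R^n$,*
$$\mathcal I_\theta(\delta)\le54\,d_{\max}D(\delta).\tag{1}$$
*Moreover,*
$$L^*\gtrsim\frac{\log n+R_{\max}/d_{\max}}{\Delta^2}.$$

If $\gamma$ is the spectral gap of the random walk on $\mathcal G$, then $R_{\max}\le2/(\gamma d_{\min})$. So when $d_{\max}/(\gamma d_{\min})$ is bounded and $\Delta\le n^{-1/2}$, we have $L^*\asymp\log n/\Delta^2$ and Rank Centrality is optimal. This covers typical Erdős–Rényi graphs with $p\ge C\log n/n$.

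For independent outcomes, the standard two-point argument gives $L^{\rm ind}\gtrsim R_{\max}/\Delta^2$ (Section 6.2). The resistance term in Theorem 2 is smaller by a factor $d_{\max}$. The next theorem shows that this gain is real.

**Theorem 3.** *Let $\mathcal G=\mathcal B_{n,d}$. For every $K$ and every $\Delta\le n^{-3}$,*
$$L^*\asymp\frac{\log n+n/d^4}{\Delta^2}.$$
*The upper bound is attained by Rank Centrality followed by one Fisher scoring step for the likelihood of the ballots.*

The second stage cannot be replaced by any processing of the win counts, such as a reweighted spectral method or the BTL maximum likelihood estimator.

**Theorem 4.** *Let $\mathcal G=\mathcal B_{n,d}$. There is $\Delta_1(n,b)>0$ such that, for every $K$ and every $\Delta\le\Delta_1(n,b)$,*
$$L^{\rm count}\asymp\frac{\log n+n/d^2}{\Delta^2}.$$
*Rank Centrality attains the upper bound whenever $\Delta\le n^{-3}$.*

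For small $\Delta$, spectral ranking is therefore order-wise optimal on band graphs exactly when $d$ is bounded or $d\gtrsim\sqrt{n/\log n}$. The best scheme, in contrast, matches its performance on the complete graph as soon as $d\gtrsim(n/\log n)^{1/4}$.

The test vector $\delta_i=i$ shows that $R_{\max}\ge n/(4d^3)$ on $\mathcal B_{n,d}$. Hence, for $d\le(n/\log n)^{1/4}$ and small $\Delta$,
$$L^{\rm ind}\gtrsim d\,L^*,\qquad L^{\rm count}\asymp d^2L^*.$$
By (1), no graph gives an information gain of order larger than $d_{\max}$. By Theorems 1 and 2, no graph gives a loss of order larger than $d_{\max}^2\log n$.

**Remark 1.** The three exponents can be read off one cut of the band. Independent comparisons put about $d^2$ unit conductances across the cut. The counts from consistent judges are limited by the noise in the roughly $d$ utilities next to the cut, which gives conductance $d$. A whole ballot contains about $d$ near-ties across the cut. Each has width about $1/d$ and acts as a conductance $d^2$, for a total of $d^3$. There are about $n/d$ such cuts in series.

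**Remark 2.** The implicit constants do not depend on $n$, $d$ or $K$, but Theorems 3 and 4 concern small separations. We have not optimized the threshold $n^{-3}$, and $\Delta_1(n,b)$ is not explicit. We make no claim about the running time of the scoring step.

## 4. Conclusion and Future Work

Whether a judge's answers are mutually consistent does not affect the law of any single comparison, yet it changes the sample complexity of top-$K$ ranking by polynomial factors. Spectral ranking remains optimal on expanders. On band graphs it is optimal among schemes based on win counts, but these schemes can lose a factor $d^2$. It remains open to determine $L^*$ on every graph, and to decide whether the rate in Theorem 3 persists for constant $\Delta$.

## 5. Proof of Theorem 1

Rank Centrality sorts the stationary distribution $\hat w$ of the walk that moves from $j$ to a neighbor $i$ with probability $y_{ij}/d_{\max}$. Thus
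$$\sum_{j\sim i}(y_{ij}\hat w_j-y_{ji}\hat w_i)=0\qquad(i\in[n]).\tag{2}$$
Scale $\hat w$ so that the ratios $\rho_i=\hat w_i/w_i$ have maximum $1$. If $\operatorname{osc}\rho<\Delta$, then $w_i-\Delta<\hat w_i\le w_i$ for all $i$, and the output is correct.

**Lemma 1.** *Suppose $L\ge C|\mathcal E|R_{\max}\log n$. There is a random vector $Z$ such that $\operatorname{osc}\rho\le2\operatorname{osc}Z$ with probability at least $1-n^{-6}$, and*
$$\mathbb P\Big(|Z_u-Z_v|>Cx\sqrt{d_{\max}R_{uv}/L}\Big)\le2e^{-x^2}\qquad(u,v\in[n],\ x\ge0).$$

Since $|\mathcal E|\le nd_{\max}\le d_{\max}/\Delta^2$, Theorem 1 follows from the lemma by a union bound with $x^2=6\log n$.

**Proof of Lemma 1.** Put $\xi_{ij}=y_{ij}-w_i/(w_i+w_j)$. By Hoeffding's inequality over the judges, $\max|\xi_{ij}|\le C\sqrt{\log n/L}$ with probability at least $1-n^{-6}$. Since $|\mathcal E|R_{\max}\ge1$, all $y_{ij}$ are then positive, so $\hat w$ is unique and positive.

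Let $\Lambda$ be the Laplacian with edge weights $w_iw_j/(w_i+w_j)\ge1/(2b)$. Equation (2) reads
$$(\Lambda\rho)_i=\sum_{j\sim i}\xi_{ij}(w_i\rho_i+w_j\rho_j).$$
Let $Z$ solve $(\Lambda Z)_i=\sum_{j\sim i}\xi_{ij}(w_i+w_j)$. Given $u,v$, let $h$ solve $\Lambda h=e_u-e_v$. Then $D(h)/(2b)\le h_u-h_v\le\sqrt{R_{uv}D(h)}$, so $D(h)\le4b^2R_{uv}$. Also,
$$Z_u-Z_v=\sum_{\{i,j\}\in\mathcal E}(h_i-h_j)\,\xi_{ij}(w_i+w_j).$$
The same formula with $w_i\rho_i+w_j\rho_j$ in place of $w_i+w_j$ gives $\rho_u-\rho_v$. The two sums differ by at most
$$2\max|\xi_{ij}|\sqrt{|\mathcal E|D(h)}\,\operatorname{osc}\rho\le\tfrac12\operatorname{osc}\rho,$$
which proves the first claim.

The variable $Z_u-Z_v$ has mean zero. Changing one $T_i^{(\ell)}$ moves it by at most $\frac2L\sum_{j\sim i}|h_i-h_j|$. The squares of these bounds sum to at most $8d_{\max}D(h)/L$, so McDiarmid's inequality gives the second claim. ∎

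## 6. Proof of Theorem 2

### 6.1 Proof of (1)

Put $x_i=\log T_i$ and $H_i=w_iT_i$. The vector $x$ has density $e^{-V}$ with $V=\sum_i(H_i-\log H_i)$. Hence $\partial_iV=H_i-1$ and $\nabla^2V=\operatorname{diag}(H_i)$. A ballot specifies which cone of the hyperplane arrangement $\{x_i=x_j\}_{i\sim j}$ contains $x$.

For a smooth positive density $e^{-\Phi}$ and a vector field $\zeta$, let $\operatorname{div}_\Phi\zeta=\sum_i(\partial_i\zeta_i-\zeta_i\partial_i\Phi)$. If $\zeta$ is smooth and compactly supported, two integrations by parts give
$$\mathbb E(\operatorname{div}_\Phi\zeta)^2=\mathbb E\Big[\zeta^\top(\nabla^2\Phi)\zeta+\sum_{i,j}\partial_i\zeta_j\,\partial_j\zeta_i\Big].\tag{3}$$
For $\Phi=V$, mollification and cutoff extend (3) to bounded Lipschitz fields.

We construct a field that is close to $\delta$ and tangent to every hyperplane. Let $\varepsilon=1/(2d_{\max})$, and call $s_e=|x_i-x_j|$ the *slack* of the edge $e=\{i,j\}$. Let $\Pi_s$ be the orthogonal projection that averages a vector over each component of the graph formed by the edges of slack at most $s$. Define
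$$\tau(x)=\frac1\varepsilon\int_0^\varepsilon\Pi_s\delta\,ds,\qquad\zeta=\delta-\tau.$$
Moving $x$ by $\eta$ in the sup norm changes $\Pi_s$ only for a set of $s$ of measure at most $2|\mathcal E|\eta$. So $\tau$ is bounded and Lipschitz.

If $i\sim j$ and $x_i=x_j$, then $\tau_i=\tau_j$. Thus $\tau$ has no flux through the boundary of any cone, and the divergence theorem gives $\mathbb E[\operatorname{div}_V\tau\mid Y]=0$. Since $\operatorname{div}_V\delta=\sum_i\delta_i(1-H_i)$, we obtain $\langle\delta,S_\theta\rangle=\mathbb E[\operatorname{div}_V\zeta\mid Y]$. By (3),
$$\mathcal I_\theta(\delta)\le\mathbb E\Big[\sum_iH_i\zeta_i^2+\|\nabla\zeta\|_F^2\Big].\tag{4}$$

For almost every $x$, the slacks are distinct and differ from $0$ and $\varepsilon$. The jumps $z_e=(\Pi_{s_e-}-\Pi_{s_e})\delta$ are then locally constant in $x$. They are mutually orthogonal, because the projections are nested. We have $\zeta=\sum_{s_e<\varepsilon}(1-s_e/\varepsilon)z_e$, and each $s_e$ has two nonzero partial derivatives, equal to $\pm1$. Therefore
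$$\|\nabla\zeta\|_F^2=\frac2{\varepsilon^2}\sum_{s_e<\varepsilon}\|z_e\|_2^2=\frac2{\varepsilon^2}\|\delta-\Pi_\varepsilon\delta\|_2^2 .$$

Let $Q_i=\sum_j(\delta_i-\delta_j)^2$, where $j$ ranges over the component of $i$ at level $\varepsilon$. Then $(\delta-\Pi_s\delta)_i^2\le Q_i/2$ for every $s\le\varepsilon$.

Each $x_j$ has density at most $1/e$. So, given $x_i$, a self-avoiding path of $k$ edges from $i$ has all slacks at most $\varepsilon$ with probability at most $\varepsilon^k$. If the path ends at $j$, then $(\delta_i-\delta_j)^2$ is at most $k$ times the sum of the squared increments along it. Each edge lies on at most $2kd_{\max}^{k-1}$ directed paths of $k$ edges. Hence $\mathbb E[Q_i\mid x_i]\le q_i$ for deterministic numbers $q_i$ satisfying
$$\sum_iq_i\le\sum_{k\ge1}2k^2\varepsilon^kd_{\max}^{k-1}D(\delta)=24\varepsilon D(\delta).$$
Since $\mathbb EH_i=1$, the right side of (4) is at most $(\frac12+\varepsilon^{-2})\,24\varepsilon D(\delta)\le54d_{\max}D(\delta)$. ∎

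### 6.2 The Sample Size Bound

Let $\beta=\log b$ and $\lambda=b\Delta\le\beta/12$. Choose two items $u,v$ and a vector $\theta^0\in[-5\beta/6,-\beta/6]^n$ such that:

- $\theta^0_u=\theta^0_v=-\beta/2$;
- $K-1$ other coordinates are at least $-\beta/3$;
- the remaining coordinates are at most $-2\beta/3$.

If $h_u=1$, $h_v=-1$ and $\|h\|_\infty\le1$, then
$$\theta^\pm=\theta^0\pm\lambda h\tag{5}$$
define two members of $\Omega_\Delta$ with different top-$K$ sets. A reliable scheme forces total variation distance at least $1/2$ between the two laws of its input. On the other hand,
$$\mathrm{TV}\big(P_{\theta^+}^{\otimes L},P_{\theta^-}^{\otimes L}\big)\le\sqrt L\,\big\|\sqrt{P_{\theta^+}}-\sqrt{P_{\theta^-}}\big\|_2\le\lambda\sqrt{L\sup\nolimits_\theta\mathcal I_\theta(h)} .$$

Take $u,v$ with $R_{uv}=R_{\max}$, and let $h$ be harmonic at all other items. Then $D(h)=4/R_{\max}$, and (1) gives $L^*\gtrsim R_{\max}/(d_{\max}\Delta^2)$. One round of independent outcomes has information at most $D(h)/4$, so the same argument gives $L^{\rm ind}\gtrsim R_{\max}/\Delta^2$. Taking $h=e_u-e_v$ instead gives $L^*\gtrsim1/\Delta^2$.

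For the logarithm, we reveal all arrival times, as Hajek et al. (2014) do, and use the hypotheses of Chen and Suh (2015). If $K\le n/2$, start with $K-1$ scores equal to $1$ and the rest equal to $1-\Delta$, and raise one low score to $1$. If $K>n/2$, start with $K+1$ high scores and lower one of them. This gives at least $n/2$ hypotheses with distinct answers. Each has Kullback–Leibler divergence at most $2L\Delta^2$ from the starting vector. By Fano's inequality, $2L^*\Delta^2\ge\frac34\log(n/2)-\log2$. Together with $L^*\Delta^2\gtrsim1$, this gives $L^*\Delta^2\gtrsim\log n$. ∎

## 7. Proof of Theorem 3

The lower bound follows from Theorem 2, since $R_{\max}\ge n/(4d^3)$ and $d_{\max}\le2d$. We prove the upper bound using $2L$ judges.

### 7.1 Algorithm Description

Let $I_\theta$ be the matrix of the quadratic form $\mathcal I_\theta$, and let $I_\theta^+$ be its pseudoinverse. The scheme is Le Cam's one-step estimator with a spectral start.

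1. Run Rank Centrality on the first $L$ ballots, and put $\tilde\theta=\log\hat w$.
2. From the other $L$ ballots, compute
$$\hat\theta=\tilde\theta+I_{\tilde\theta}^+\,\frac1L\sum_{\ell=L+1}^{2L}S_{\tilde\theta}\big(Y^{(\ell)}\big).$$
3. Return the indices of the $K$ largest entries of $\hat\theta$.

### 7.2 Proof Outline

The main task is to bound the information in a ballot from below. For an item $u$, let $u^+$ be the first neighbor to arrive after $u$, and let $u^-$ be the last neighbor to arrive before $u$, when these exist. We call the edges $\{u,u^+\}$ and $\{u,u^-\}$ *links*. The first lemma holds on every graph, connected or not.

**Lemma 2.** *For $\delta,\tau\in\mathbb R^n$, put*
$$\mathcal M(\tau)=\sum_iT_i(\tau_i-\delta_i)^2,\qquad\mathcal N(\tau)=\sum_{\substack{\text{links }\{u,v\}\\T_u,T_v\in[1,3]}}\frac{(\tau_u-\tau_v)^2}{(T_u-T_v)^2}.$$
*Then $\mathcal I_\theta(\delta)\ge c\,\mathbb E\min_\tau\{\mathcal M(\tau)+\mathcal N(\tau)\}$.*

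On the band graph, put $r=\lceil d/2\rceil$ and $m=\lfloor n/r\rfloor\ge2$. Cut the first $mr$ items into consecutive blocks $B_1,\dots,B_m$ of size $r$, and let $B_k$ be empty for all other $k$. Let $\mathcal G'\subseteq\mathcal B_{n,d}$ be the graph on $[n]$ whose edges are those of the cliques $B_k\cup B_{k+1}$.

Write $u\leadsto v$ if $u=v$ or if some path of links of $\mathcal G'$ leads from $u$ to $v$ with increasing arrival times. Let $a_k(t)$ be the first item of $B_k$ to arrive after time $t$, if there is one. The second lemma says that links connect neighboring blocks locally.

**Lemma 3.** *Fix $1\le k<m$, $t\in[1,2]$ and an integer $1\le q\le r$. With probability at least $1-Ce^{-cq}$, the items $a_k(t)$ and $a_{k+1}(t)$ exist and there is an item $z$ with $a_k(t)\leadsto z$ and $a_{k+1}(t)\leadsto z$, by paths whose items all arrive in $(t,t+q/r]$ and lie in blocks $B_j$ with $|j-k|\le4q$.*

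Together these give the estimate we need.

**Lemma 4.** *On $\mathcal B_{n,d}$, for all $i,j$ and $\delta$,*
$$(\delta_i-\delta_j)^2\le C\Big(1+\frac{|i-j|}{d^4}\Big)\mathcal I_\theta(\delta),\qquad dR_{ij}\le C\Big(1+\frac{|i-j|}{d^2}\Big).$$

We deduce the theorem here and prove the three lemmas afterwards. Suppose that $L\ge C(\log n+n/d^4)/\Delta^2$ with $C$ large. Then $L$ is at least a large constant times $n^6$.

*First stage.* Lemma 4 gives $|\mathcal E|R_{\max}\lesssim n^2$, so Lemma 1 applies. Combining it with Lemma 4 and the chaining bound in Appendix A, we get, with probability at least $0.9$,
$$\operatorname{osc}\rho\le C\sqrt{(\log n+n/d^2)/L}.\tag{6}$$
Condition on a first stage that satisfies (6). The vector $\eta=\theta-\tilde\theta$ has $\varepsilon:=\operatorname{osc}\eta\le C\sqrt{n/L}$. Hence $n\varepsilon\le1/2$ and $n^2\varepsilon^2\le L^{-1/2}$. The dynamic range of $\hat w$ is at most $2b$, so Lemma 4 also holds at $\tilde\theta$.

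*Second stage.* The probability that the items arrive in the order $\pi$ is $\prod_kw_{\pi_k}/\sum_{j\ge k}w_{\pi_j}$. Along any direction $a$ in $\theta$, its logarithm has first derivative at most $n\operatorname{osc}a$ and second derivative at most $n(\operatorname{osc}a)^2$ in absolute value. Summing over the orders that give a ballot and applying Taylor's theorem, we obtain
$$|\langle a,S_{\tilde\theta}\rangle|\le n\operatorname{osc}a,\qquad\frac{P_\theta}{P_{\tilde\theta}}\le2,\qquad\Big|\frac{P_\theta}{P_{\tilde\theta}}-1-\langle\eta,S_{\tilde\theta}\rangle\Big|\le2n^2\varepsilon^2 .\tag{7}$$

Fix $i,j$. Put $a=I_{\tilde\theta}^+(e_i-e_j)$, $\phi=\langle a,S_{\tilde\theta}\rangle$ and $\sigma^2=1+|i-j|/d^4$. By Lemma 4, the kernel of $I_{\tilde\theta}$ consists of the constant vectors, $\mathbb E_{\tilde\theta}\phi^2\le C\sigma^2$, and $\operatorname{osc}a\le Cn$. We also have $\mathbb E_{\tilde\theta}\phi=0$ and $\mathbb E_{\tilde\theta}[\phi\langle\eta,S_{\tilde\theta}\rangle]=\eta_i-\eta_j$. So (7) yields
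$$|\phi|\le Cn^2,\qquad\mathbb E_\theta\phi^2\le C\sigma^2,\qquad|\mathbb E_\theta\phi-(\eta_i-\eta_j)|\le C\sigma/\sqrt L .$$
Since $L\ge n^6$, Bernstein's inequality gives, for $1\le x\le4n$,
$$\mathbb P\Big(\big|(\hat\theta-\theta)_i-(\hat\theta-\theta)_j\big|>Cx\sigma/\sqrt L\Big)\le2e^{-x^2}.$$
By Appendix A, with conditional probability at least $0.95$,
$$\operatorname{osc}(\hat\theta-\theta)\le C\sqrt{(\log n+n/d^4)/L}<\Delta .$$
The $K$th and $(K+1)$th largest entries of $\theta$ differ by at least $\Delta$, so the scheme is reliable. ∎

### 7.3 Proof of Lemma 2

We use $x$, $H$ and $V$ from Section 6.1. Let $f=\sum_i\delta_iH_i$. Since $\operatorname{Var}f=\|\delta\|_2^2=\mathbb E\sum_iH_i\delta_i^2$,
$$\mathcal I_\theta(\delta)=\mathbb E\,\Gamma(Y),\qquad\Gamma(Y):=\mathbb E\Big[\sum_iH_i\delta_i^2\,\Big|\,Y\Big]-\operatorname{Var}(f\mid Y).\tag{8}$$

Fix a ballot $o$, and write $u\to v$ for the edges on which it requires $x_u<x_v$. Let $M=|\mathcal E|$. We soften the constraints by the potential
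$$W=\frac1M\sum_{u\to v}e^{\kappa(x_u-x_v)},\qquad\kappa>0 .$$
We have $W\le1$ on $\{Y=o\}$, and $e^{-W}\to\mathbb I[Y=o]$ almost everywhere as $\kappa\to\infty$. Let $e^{-\Phi}$ be the density proportional to $e^{-V-W}$, and let $\mathbb E_\kappa$ denote its expectation. Put $\Gamma_\kappa=\mathbb E_\kappa\sum_iH_i\delta_i^2-\operatorname{Var}_\kappa f$. By dominated convergence, $\mathbb E[e^{-W}]\,\Gamma_\kappa\to P_\theta(o)\Gamma(o)$.

*A variational formula.* The functions $\operatorname{div}_\Phi\nabla\psi$ with $\psi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(e^{-\Phi})$. Indeed, a function $g$ orthogonal to all of them solves $\operatorname{div}_\Phi\nabla g=0$ and is smooth by elliptic regularity. For every cutoff $\chi$ it satisfies $\mathbb E_\kappa|\nabla(\chi g)|^2=\mathbb E_\kappa g^2|\nabla\chi|^2$. Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$ shows that $g$ is constant.

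Consequently,
$$\operatorname{Var}_\kappa f=\sup_{\psi\in C_c^\infty}\mathbb E_\kappa\big[2\nabla f\cdot\nabla\psi-(\operatorname{div}_\Phi\nabla\psi)^2\big].$$
We apply (3), use $\partial_if=\delta_iH_i$, and complete the square. This gives
$$\Gamma_\kappa=\inf_{\tau=\nabla\psi}\mathbb E_\kappa\Big[\sum_iH_i(\tau_i-\delta_i)^2+\|\nabla\tau\|_F^2+\frac{\kappa^2}M\sum_{u\to v}e^{\kappa(x_u-x_v)}(\tau_u-\tau_v)^2\Big].\tag{9}$$

*A Hardy inequality.* Put $\alpha=M/\kappa$. We claim that every $g\in C^1[0,l]$ satisfies
$$\int_0^l\frac{g^2}{(s+\alpha)^2}\,ds\le12\int_0^l\Big(g'^2+\frac{\kappa^2}Me^{-\kappa s}g^2\Big)ds.\tag{10}$$
If $l\le1/\kappa$, this holds pointwise. Otherwise, integration by parts bounds the left side by $g(0)^2/\alpha+\int2gg'/(s+\alpha)$, and hence by $2g(0)^2/\alpha+4\int g'^2$. Inserting
$$g(0)^2\le2\kappa\int_0^{1/\kappa}g^2+\frac2\kappa\int_0^{1/\kappa}g'^2$$
proves (10).

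*The link network.* Fix an item $u$ and all coordinates except $x_u$. As $x_u$ varies within $\{Y=o\}$, the item $v=u^+$ stays the same. If $T_v\in[1,3]$, the admissible values of $x_u$ with $T_u\in[1,3]$ form an interval with right endpoint $x_v$. On this interval, the density of $x_u$ is bounded above and below by constants.

Apply (10) with $s=x_v-x_u$ and $g=\tau_u-\tau_v$, noting that $g'^2\le2|\partial_u\tau|^2$. Do the same for $u^-$. Then integrate over the other coordinates and sum over $u$. Each term $|\partial_u\tau|^2$ and each edge term of (9) is used at most twice.

Finally, $e^{-W}\ge e^{-1}$ on $\{Y=o\}$, $H_i\ge T_i/b$, and $|x_u-x_v|\le|T_u-T_v|$ when $T_u,T_v\ge1$. Therefore
$$\mathbb E[e^{-W}]\,\Gamma_\kappa\ge c\,\mathbb E\Big[\mathbb I[Y=o]\min_{\tau\in\mathbb R^n}\{\mathcal M(\tau)+\mathcal N_\alpha(\tau)\}\Big],$$
where $\mathcal N_\alpha$ is $\mathcal N$ with denominators $(|T_u-T_v|+\alpha)^2$. As $\kappa\to\infty$, this minimum of a strictly convex quadratic increases to the minimum of $\mathcal M+\mathcal N$. Monotone convergence, summation over $o$, and (8) finish the proof. ∎

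### 7.4 Proof of Lemma 3

We first prove a deterministic fact.

**(A)** *If $u,v\in B_j$, $T_u\le T_v$, and $B_{j+1}$ has no arrival between them, then $u\leadsto v$. The same holds with $B_{j-1}$ in place of $B_{j+1}$.*

We use induction on $j$, and may assume that $u,v$ are consecutive arrivals of $B_j$. If $B_{j-1}$ has no arrival between them, then $v=u^+$. Otherwise, its first and last such arrivals are $u^+$ and $v^-$, and $u^+\leadsto v^-$ by induction. The second statement is symmetric.

*The exploration.* We follow the arrivals forward from time $t$, writing $a_k,a_{k+1}$ for $a_k(t),a_{k+1}(t)$. The exploration *finishes* when it finds an item reachable from both. It is in a *valley at $j$* at time $s$ if it holds items $u\in B_{j-1}$ and $v\in B_{j+1}$, both arrived by time $s$, such that:

- one of $u,v$ is reachable from $a_k$, and the other from $a_{k+1}$;
- $B_j$ has no arrival in $(\min(T_u,T_v),s]$.

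The exploration *starts* when both $a_k$ and $a_{k+1}$ have arrived. Suppose by symmetry that $a_{k+1}$ is the later one, and let $u'$ be the last arrival of $B_k$ before it. By (A), $a_k\leadsto u'$. If $u'^+=a_{k+1}$, we finish. Otherwise $u'^+\in B_{k-1}$, and $(u'^+,a_{k+1})$ is a valley at $k$.

A valley $(u,v)$ at $j$ persists until the next arrival $z$ of $B_j$. Let $u',v'$ be the last arrivals of $B_{j-1},B_{j+1}$ before $z$. By (A), $u\leadsto u'$ and $v\leadsto v'$. The later of $u',v'$ is $z^-$. Suppose by symmetry that it is $u'$, so that $u\leadsto z$. If $v'^+=z$, we finish. Otherwise $v'^+$ lies in $B_{j+2}$ and arrives before $z$, so $(z,v'^+)$ is a valley at $j+1$.

In particular, we finish from a valley at $j$ if the next three arrivals in $B_{j-2}\cup\dots\cup B_{j+2}$ belong to $B_{j-1},B_{j+1},B_j$, in this order. In that case $u'^+=v'^+=z$.

*Two exceptional events.* To leave the blocks with $|j-k|\le4q$ by time $t+q/r$, an increasing path needs ordered arrivals in $4q$ specified blocks, on the left or on the right. Arrival densities are at most $1$, so this has probability at most
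$$2r^{4q}\frac{(q/r)^{4q}}{(4q)!}\le2(e/4)^{4q}.$$

Next, let $c_1=e^{-3}/2$. By Chernoff's bound, a given nonempty block has fewer than $c_1r$ arrivals after time $3$ with probability at most $e^{-cr}$. Since $q\le r$, this happens for some block with $|j-k|\le4q$ with probability at most $Ce^{-cq}$.

*Time to finish.* Divide $(t,t+q/r]$ into $q$ slots of length $1/r$. Given the past at the beginning of a slot, the remaining items have independent exponential waiting times.

Suppose that we are in a valley at $j$, and that $B_{j-1},B_j,B_{j+1}$ each have at least $c_1r$ items remaining. Then the finishing pattern occurs within the slot with probability at least
$$(c_1r)^3\cdot\frac{(ebr)^{-3}}6\cdot e^{-5}\ge c .$$
The three factors account for choosing three items, for their arriving in order, and for no other item of the five blocks arriving. Similarly, if we have not started and $B_k,B_{k+1}$ each have at least $c_1r$ items remaining, we start within the slot with probability at least $c$.

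Call a slot successful if we start or finish in it, if we have already finished, or if one of the blocks just named has too few items at its beginning. Each slot succeeds with conditional probability at least $c$. So fewer than two slots succeed with probability at most $Ce^{-cq}$. Outside the two exceptional events, two successes imply that the exploration finishes within the stated times and blocks. ∎

### 7.5 Proof of Lemma 4

*A crude bound.* Consider the statistic $F=\sum_{i<j,\,i\sim j}(\delta_i-\delta_j)Y_{ij}$. The derivative of its mean along $\delta$ is at least $cD(\delta)$. Disjoint edges have independent outcomes, so $\operatorname{Var}F\le d_{\max}D(\delta)$. The Cramér–Rao inequality then gives $D(\delta)\le Cd\,\mathcal I_\theta(\delta)$.

Let $\mu_k$ be the mean of $\delta$ over $B_k$. Let $\bar\delta$ equal $\mu_k$ on $B_k$ and $\mu_m$ on the leftover items, each of which is adjacent to all of $B_m$. By Jensen's inequality,
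$$\|\delta-\bar\delta\|_2^2+r\sum_{k<m}(\mu_{k+1}-\mu_k)^2\le\frac{3D(\delta)}r\le C\,\mathcal I_\theta(\delta).\tag{11}$$
The blocks assigned to $i$ and $j$ are at most $1+|i-j|/r$ apart. So the first inequality in (11) and Cauchy–Schwarz give the claimed bound on $R_{ij}$.

*Using the links.* By (11),
$$\mathcal I_\theta(\bar\delta)\le2\mathcal I_\theta(\delta)+2\|\delta-\bar\delta\|_2^2\le C\mathcal I_\theta(\delta).$$
Passing to $\mathcal G'$ can only reduce the information. Apply Lemma 2 to $\mathcal G'$ and $\bar\delta$, and let $\tau$ be the random minimizer. Then
$$\mathbb E[\mathcal M(\tau)+\mathcal N(\tau)]\le C\,\mathcal I_\theta(\delta).\tag{12}$$

Let $t$ be uniform on $[1,2]$ and independent of the arrivals. Put $X_k=\tau_{a_k(t)}-\mu_k$ if $a_k(t)$ exists, and $X_k=0$ otherwise. These items arrive after time $1$, so $\sum_kX_k^2\le\mathcal M(\tau)$. Hence the numbers $g_k=\mu_k+\mathbb EX_k$ satisfy
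$$(g_k-\mu_k)^2\le C\,\mathcal I_\theta(\delta).\tag{13}$$
We will show that
$$\sum_{k<m}(g_{k+1}-g_k)^2\le Cr^{-3}\,\mathcal I_\theta(\delta).\tag{14}$$
The first claim of the lemma then follows from (11), (13), (14) and Cauchy–Schwarz.

Write $g_{k+1}-g_k=\mathbb EG_k$, where $G_k=\mu_{k+1}+X_{k+1}-\mu_k-X_k$. Let $q_k$ be the least $q\le r$ for which the event of Lemma 3 holds, and let $q_k=\infty$ if there is none. Then $\mathbb P(q_k=q)\le Ce^{-cq}$ and $\mathbb P(q_k=\infty)\le Ce^{-cr}$.

Let $\mathcal N_{k,q}$ be the part of $\mathcal N(\tau)$ that comes from links within the times and blocks specified in Lemma 3. On $\{q_k=q\}$ we have $G_k=\tau_{a_{k+1}(t)}-\tau_{a_k(t)}$. Along each of the two increasing paths, the squared time increments sum to at most $(q/r)^2$. So Cauchy–Schwarz gives
$$G_k^2\le4(q/r)^2\mathcal N_{k,q}\qquad\text{on }\{q_k=q\}.$$
A given link contributes to $\mathcal N_{k,q}$ for at most $9q$ values of $k$, and for a set of $t$ of length at most $q/r$. Thus $\sum_k\mathbb E\mathcal N_{k,q}\le9q^2r^{-1}\mathbb E\mathcal N(\tau)$. By Cauchy–Schwarz and (12),
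$$\sum_k\big(\mathbb E\,G_k\mathbb I[q_k=q]\big)^2\le Cq^4e^{-cq}r^{-3}\,\mathcal I_\theta(\delta).$$
For the remaining event, (11) and (12) give
$$\sum_k\big(\mathbb E\,G_k\mathbb I[q_k=\infty]\big)^2\le Ce^{-cr}\sum_k\mathbb EG_k^2\le Ce^{-cr}\,\mathcal I_\theta(\delta).$$
Adding these contributions by the triangle inequality in $\ell_2$ proves (14). ∎

## 8. Proof of Theorem 4

The upper bound follows from (6). For the lower bound, Theorem 2 supplies the term $\log n$, which also settles the case $n<4d$. We assume $n\ge4d$ and prove that $L^{\rm count}\gtrsim n/(d^2\Delta^2)$.

### 8.1 Information in Linear Statistics

Cut $[n]$ into $m=\lfloor n/(2d)\rfloor\ge2$ consecutive stretches, each of length at least $2d$. We use the pair (5) with $u=1$ and $v=n$. Choose any $K-1$ other items to be high, and let the rest be low. In odd stretches, give the high and low items the values $\theta^0_i=-\beta/6$ and $-5\beta/6$. In even stretches, use $-\beta/3$ and $-2\beta/3$. There are thus at most five distinct scores. Let $h=1-2(k-1)/(m-1)$ on the $k$th stretch. All moments below are taken under $P_0=P_{\theta^0}$.

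Consider $F=\sum_{i<j,\,i\sim j}a_{ij}Y_{ij}$, and set $a_{ji}=-a_{ij}$. For a score value $\omega$, let $A_{i\omega}$ be the sum of $a_{ij}$ over the neighbors $j$ of $i$ with $w_j=\omega$. Then
$$\mathbb E[F\mid T_i]=\text{const}+\sum_\omega A_{i\omega}e^{-\omega T_i}.$$
The five exponentials and the constant function are linearly independent. Since the $T_i$ are independent,
$$\operatorname{Var}F\ge\sum_i\operatorname{Var}\mathbb E[F\mid T_i]\ge c\sum_{i,\omega}A_{i\omega}^2 .$$

The derivative of $\mathbb EF$ along $h$ is
$$\partial_h\mathbb EF=\sum_{i<j,\,i\sim j}a_{ij}\frac{w_iw_j}{(w_i+w_j)^2}(h_i-h_j).$$
An edge contributes only if $i$ is among the last $d$ items of a stretch and $j$ lies in the next stretch. For such an $i$, these $j$ are exactly its neighbors that carry one of the two scores of the opposite parity. So the derivative is a combination of at most $2d(m-1)$ of the $A_{i\omega}$, with coefficients at most $1/(2(m-1))$. It follows that
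$$(\partial_h\mathbb EF)^2\le C\frac{d^2}n\operatorname{Var}F.$$

Write $\langle h,S_{\theta^0}\rangle=s_\parallel+s_\perp$, where $s_\parallel$ is the projection in $L^2(P_0)$ onto the affine functions of $Y$. Taking $F=s_\parallel$, up to an additive constant, gives
$$\mathbb Es_\parallel^2\le Cd^2/n.\tag{15}$$

### 8.2 From Linear Statistics to All Functions of the Counts

Fix $n,d,K$ and a small constant $c_0$. Suppose that, along some sequence $\Delta\to0$, a scheme based on counts is reliable with $L\le c_0n/(d^2\Delta^2)$. Then $L\lambda^2$ is bounded, and $L\to\infty$ by Theorem 2.

On the finite set of acyclic orientations, $P_0$ is positive and
$$P_{\theta^\pm}=Q_\pm\pm\lambda P_0s_\perp+O(\lambda^2),\qquad Q_\pm:=P_0(1\pm\lambda s_\parallel).$$
For small $\lambda$, the $Q_\pm$ are probability distributions. The vector $P_0s_\perp$ lies in the subspace
$$\mathcal Z=\Big\{z:\ \sum_oz_o=0,\ \ \sum_oz_oY_{ij}(o)=0\ \text{ for all }i\sim j\Big\}.$$
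This subspace is defined by integer equations, so its integer points form a lattice of full rank in it. Choose an integer vector $z\in\mathcal Z$ with $z=L\lambda P_0s_\perp+O(1)$. Then $LP_{\theta^\pm}=LQ_\pm\pm z+O(1)$.

We now use the local limit theorem for the multinomial distribution. If $P\to P_0$, Stirling's formula shows that the mass of $\mathrm{Mult}(L,P)$ at $LP+\sqrt L\,x$ is
$$(1+o(1))\,\nu_L\exp\Big(-\frac12\sum_o\frac{x_o^2}{P_0(o)}\Big),$$
uniformly for bounded $x$, where $\nu_L$ depends only on $L$ and $P_0$. By tightness, $\mathrm{Mult}(L,P_{\theta^\pm})$ is within $o(1)$ in total variation of $\mathrm{Mult}(L,Q_\pm)$ shifted by $\pm z$.

A shift by $\pm z$ leaves every win count unchanged. So the total variation distance between the laws of the counts under $\theta^+$ and $\theta^-$ is at most
$$\mathrm{TV}\big(Q_+^{\otimes L},Q_-^{\otimes L}\big)+o(1)\le\lambda\sqrt{L\,\mathbb Es_\parallel^2}+o(1)\le C\sqrt{c_0}+o(1),$$
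by (15). For a sufficiently small $c_0$, depending only on $b$, this is eventually below $1/2$. That contradicts reliability. For each $n$ there are finitely many pairs $(d,K)$, so a single threshold $\Delta_1(n,b)$ serves them all. ∎

## Appendix A. Chaining along a Line (Lemma 5)

**Lemma 5.** *Let $N\ge1$ be an integer. Suppose that a random vector $Z\in\mathbb R^n$ satisfies*
$$\mathbb P\Big(|Z_i-Z_j|>x\sqrt{1+|i-j|/N}\Big)\le2e^{-x^2}$$
*for all $i,j$ and all $1\le x\le4n$. Then $\operatorname{osc}Z\le C\sqrt{\log n+n/N}$ with probability at least $0.95$.*

**Proof.** Index the coordinates from $0$. Compare each $i$ with $N\lfloor i/N\rfloor$, using $x^2=\log(100n)$. For each $k\ge0$ with $n_k:=n/(2^kN)\ge1$, compare the at most $n_k$ pairs of consecutive multiples of $2^kN$, using $x^2=\log(200n_k^2)$. The total failure probability is at most $0.02+\sum_k0.01/n_k\le0.04$.

By binary expansion, every multiple of $N$ is joined to $0$ using at most one pair for each $k$. These pairs contribute at most
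$$\sum_k\sqrt{2^{k+1}\log(200n_k^2)}=\sqrt{\frac{2n}N}\sum_k\sqrt{\frac{\log(200n_k^2)}{n_k}}\le C\sqrt{n/N}.\qquad∎$$
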